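# FASTER SAMPLING OF THE SUBCLUSTERS IN DIRICHLET RANDOM EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

We construct a parameter-expanded sampler for the subclusters of a normal linear model with a scalar Dirichlet process random effect and a normal base measure. With the model parameters held fixed, for every data set and every $T\ge1$, its operator norm is at most the $T$th power of that of the random-scan Pólya urn Gibbs sampler. The part of its asymptotic variance that is due to autocorrelation is smaller by a factor of at least $2T$. If the standardized residuals are bounded by a power of $\log n$, an iteration takes $(n+T/n)\operatorname{polylog}n$ operations, in expectation at stationarity and in exact real arithmetic. The contraction of $n^2$ Gibbs updates is thus obtained in nearly linear time. This strengthens the comparison of Kyung, Gill and Casella (2010), which is made under the prior and gives neither a rate nor a cost. We also show that its efficiency statement fails for their data augmentation kernel.

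**1. Introduction.** A Dirichlet process lets the random effects of a mixed model depart from normality. In the linear case the model is

$$
Y_i\mid\psi_i\sim N(x_i'\beta+\psi_i,\sigma^2),\qquad \psi_i\mid G\sim G,\qquad G\sim\mathcal{DP}(m,\phi_0),\qquad i=1,\dots,n,
\tag{1}
$$

with precision parameter $m$ and base measure $\phi_0=N(0,\tau^2)$. Ties among the $\psi_i$ divide the observations into subclusters, and a Markov chain for (1) has to explore the possible divisions. The usual Gibbs sampler moves one observation at a time, so the sizes of the subclusters change slowly, and even under the prior its relaxation time is of order $n^2$ updates. Here we ask how much of this work can be saved, with a guarantee that does not depend on the model fitting the data.

1.1. *Background.* The Dirichlet process is due to Ferguson (1973). The Gibbs sampler on subclusters, which we call the Pólya urn sampler and denote by $K_N$, was given by MacEachern (1994) and is Algorithm 3 of Neal (2000). Kyung, Gill and Casella (2010) proposed a kernel $K$ that passes through an auxiliary Dirichlet vector. Their Theorem 1, argued from the sandwich construction of Hobert and Marchev (2008), states that $K$ dominates $K_N$ in operator norm and in the efficiency ordering of Mira and Geyer (1999). The target in that theorem is the prior on subclusters, and the size of the gain is assessed by simulation.

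The closest later result that we know is that of Ascolani, Manildo and Zanella (2025). They prove that, after adjusting for cost, a nonreversible sampler for mixtures loses at most a factor of about four in asymptotic variance against the Gibbs sampler, for any data. They obtain a gain of order $n$ through a scaling limit for finite mixtures under the prior. Franzolini and Gaffi (2026) bound the cost per iteration of slice samplers, which visit every observation. Exact Metropolis–Hastings algorithms with sublinear cost have been developed for parameters of fixed dimension [Cornish et al. (2019), Zhang, Cooper and De Sa (2020)], where the benchmark is the full-data Metropolis–Hastings chain. We know of no earlier sampler that is proved to gain a growing factor over $K_N$, at equal cost, uniformly over the data in a given range.

Our construction uses several known ideas. The gamma representation of the weights is classical [Lo and Weng (1989)]. Dubey et al. (2020) instantiate some components and collapse the others, and De Blasi and Gil-Leyva (2023) organize a sampler around the order in which components first appear. Quiroz et al. (2019) expand a log likelihood locally in the data, and Zhang (2026) compresses a mixture likelihood by matching moments. Our analysis separates movement within a mixture component from movement between components, as in Madras and Randall (2002) and Ge, Lee and Risteski (2018).

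1.2. *Summary.* Let $R\ge1$ bound the standardized residuals and put $H=R^2+\log n$. For fixed model parameters we construct a kernel $K_T$ on the subclusters, reversible with respect to the posterior, such that

$$
\|K_T\|\le\|K_N\|^{T+2},\qquad v(h,K_T)-\operatorname{Var}h\le\frac{v(h,K_N)-\operatorname{Var}h}{2T},
$$

where $v$ is the asymptotic variance. These inequalities hold for all data. At stationarity an iteration takes $O\{n+H^{10}(1+T/n)\}$ expected real arithmetic operations, with a constant depending on $m$ and $\tau/\sigma$. For sub-Gaussian residuals $H=O(\log n)$ with high probability, and with $T=n^2$ the saving over $T$ updates of $K_N$ is a factor of order $n/\log^{10}n$.

Section 2 introduces a small summary of the subclusters, the skeleton, and Section 3 defines the sampler. Section 4 states the theorem and proves the two inequalities, and Section 5 proves the cost bound. Section 6 makes comparisons with the kernel $K$ and with systematic scans, and restores the model parameters. Section 7 discusses limitations. Three appendices contain the supporting calculations.

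**2. Models and likelihoods.** Until Section 6.3 we fix $\beta,\sigma,\tau$ and $m>0$, and throughout $n\ge3$. We work with the residuals $y_i=(Y_i-x_i'\beta)/\sigma$, numbered so that $y_1\le\dots\le y_n$, and we write $\tau$ for $\tau/\sigma$. Put

$$
R=\max(1,|y_1|,|y_n|),\qquad H=R^2+\log n,\qquad\kappa=1/\tau^2,
$$

and let $f(\cdot\mid\eta)$ be the $N(\eta,1)$ density. A partition $C$ of $\{1,\dots,n\}$ has posterior probability

$$
\pi(C)\propto\prod_{S\in C}M(S),\qquad M(S)=m\,\Gamma(|S|)\int\prod_{i\in S}f(y_i\mid\eta)\,\phi_0(d\eta).
\tag{2}
$$

Its blocks are the subclusters, and $k$ denotes their number. We allow $\tau=0$, in which case every $\eta$ below equals zero and is never updated. Then (2) is the prior on partitions, the target considered by Kyung, Gill and Casella, and we may take $y=0$.

2.1. *The Pólya urn sampler.* Let $C_{-i}$ be $C$ with $i$ deleted. The random-scan sampler is

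$$
K_N=\frac1n\sum_{i=1}^nP_i,\qquad P_ih=\mathrm E(h\mid C_{-i}).
$$

Operator norms and inverses are taken on functions of mean zero, and $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite. The $P_i$ are orthogonal projections and the chain is irreducible, so $K_N\succeq0$ and $\gamma=1-\|K_N\|>0$. The indicator that 1 and 2 share a subcluster is fixed by $P_3,\dots,P_n$. Using it as a test function gives $\gamma\le2/n$.

Let $v(h,Q)$ be the asymptotic variance of averages of $h$ along the chain $Q$. If $Q$ is reversible, $Q\succeq0$ and $\|Q\|<1$, then for $h$ of mean zero

$$
v(h,Q)-\operatorname{Var}h=2\langle h,Q(I-Q)^{-1}h\rangle.
\tag{3}
$$

Domination in the efficiency ordering means that $v(h,\cdot)$ is no larger for every $h$.

2.2. *A skeleton representation of subclusters.* For $\xi=(w,\eta)\in(0,\infty)\times\mathbb R$, define

$$
u_i(\xi)=wf(y_i\mid\eta),\qquad\rho(d\xi)=mw^{-1}e^{-w}\,dw\,\phi_0(d\eta).
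$$

Then $M(S)=\int\prod_{i\in S}u_i\,d\rho$, and the normalized integrand is

$$
\nu_S=\operatorname{Gamma}(|S|,1)\otimes N\Bigl(\mu_S,\frac1{|S|+\kappa}\Bigr),\qquad\mu_S=\frac{\sum_{i\in S}y_i}{|S|+\kappa}\in[-R,R].
\tag{4}
$$

Set $s=\lceil8R^2\rceil+8\ge16$. Call a subcluster *large* if it has at least $s$ members, and *small* otherwise. Given $C\sim\pi$, attach independent parameters $\xi_S\sim\nu_S$ to the large subclusters. The expanded state $Z=(C,(\xi_S))$ has law proportional to

$$
\prod_{S\text{ small}}M(S)\prod_{S\text{ large}}\Bigl\{\prod_{i\in S}u_i(\xi_S)\Bigr\}\rho(d\xi_S).
\tag{5}
$$

The *head* of a large subcluster consists of its $s$ smallest indices. The *skeleton* $X=X(Z)$ lists the small subclusters, the heads $A_j$, and the parameter $\xi_j$ belonging to each head. The indices it lists are *visible*, and the others are *hidden*. At most $sk$ indices are visible.

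Put $a_j=\max A_j$. A partition has the given skeleton exactly when every hidden $i$ is attached to a head with $a_j<i$. By (5), the hidden indices are therefore independent given $X$, and $i$ is attached to $A_j$ with probability

$$
p_{ij}=\frac{1\{a_j<i\}\,u_i(\xi_j)}{D_i},\qquad D_i=\sum_{j:a_j<i}u_i(\xi_j).
\tag{6}
$$

Summing them out shows that the law of $X$ is proportional to

$$
\prod_{S\text{ small}}M(S)\ \prod_{i\text{ hidden}}D_i\ \prod_j\Bigl\{\prod_{i\in A_j}u_i(\xi_j)\Bigr\}\rho(d\xi_j).
\tag{7}
$$

**3. A sampler for the model.** We first define a jump process on skeletons, which has two kinds of move.

3.1. *Reallocations.* Let $Z_{-i}$ consist of $C_{-i}$ and the parameters of those blocks of $C_{-i}$ that have at least $s$ members. By (5), given $Z_{-i}$, the index $i$ joins $S\in C_{-i}\cup\{\emptyset\}$ with probability proportional to

$$
\begin{cases}u_i(\xi_S),&|S|\ge s,\\ M(S\cup\{i\})/M(S),&|S|<s,\end{cases}
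\tag{8}
$$

where $M(\emptyset)=1$. If $|S|=s-1$, the enlarged block receives a parameter drawn from $\nu_{S\cup\{i\}}$. For $S\ne\emptyset$ the second weight is $|S|$ times the $N(\mu_S,1+1/(|S|+\kappa))$ density at $y_i$. For $S=\emptyset$ it is $m$ times the $N(0,1+\tau^2)$ density.

Each index $i$ has a Poisson clock of rate one. When it rings, we draw $Z$ given $X$, draw $Z'$ given $Z_{-i}$, and move to $X(Z')$. This move acts on functions by $g\mapsto\mathrm E\{\mathrm E(g\mid Z_{-i})\mid X\}$. The reallocations are thus reversible, with Dirichlet form

$$
\mathcal E_1(g)=\sum_{i=1}^n\mathrm E\{g(X)-g_i\}^2,\qquad g_i=\mathrm E\{g(X)\mid Z_{-i}\}.
\tag{9}
$$

3.2. *Parameter moves.* Use the coordinates $\omega_j=\sqrt{2w_j}$ and $\eta_j$. For each head, increments $\Delta$ of these two coordinates are proposed with intensities $7s\,\lambda_\omega(\Delta)\,d\Delta$ and $7s\,\lambda_\eta(\Delta)\,d\Delta$, where

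$$
\lambda_\omega(\Delta)=1\{|\Delta|\le2\},\qquad
\lambda_\eta(\Delta)=\min\Bigl(\sqrt{n+\kappa},\frac2{|\Delta|}\Bigr)\,1\Bigl\{|\Delta|\le\frac2{\sqrt{1+\kappa}}\Bigr\}.
\tag{10}
$$

The two functions have integrals $4$ and at most $4+2\log n$. A proposal is accepted by the Metropolis rule for the density of (7) in these coordinates, and is rejected if it makes $\omega_j\le0$. Let $\mathcal E_2$ be the Dirichlet form of these moves.

The *skeleton process* performs both kinds of move. Its rates are bounded, so its generator $-\mathcal L$ is bounded and self-adjoint, with $\langle g,\mathcal Lg\rangle=\mathcal E(g)=\mathcal E_1(g)+\mathcal E_2(g)$.

3.3. *The transition kernel.* For an integer $T\ge1$, put $t=8T/n$. One iteration of $K_T$ consists of the following steps.

1. Update $C$ once by $K_N$, and draw $X$ given $C$ from (4).
2. Run the skeleton process for time $t$.
3. Draw $C$ given the new skeleton from (6), and update it once by $K_N$.

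Write $Jg=\mathrm E\{g(X)\mid C\}$, with adjoint $J^*h=\mathrm E\{h(C)\mid X\}$. Then

$$
K_T=K_N\,Je^{-t\mathcal L}J^*\,K_N.
\tag{11}
$$

The middle factor is a sandwich algorithm in the sense of Hobert and Marchev (2008). By (11), $K_T$ is reversible with respect to $\pi$, and $0\preceq K_T\preceq K_N^2\preceq K_N$.

**4. Convergence properties.** We count as one operation an arithmetic operation on real numbers, a comparison, a table look-up, an evaluation of $\exp$, $\log$ or the integer part, or a uniform, normal or gamma draw. Constants in $O(\cdot)$ depend only on $m$ and $\tau$.

THEOREM 1. *Let $\pi$ be the posterior (2), with $n\ge3$, $m>0$, $\tau\ge0$ and arbitrary $y$. For every integer $T\ge1$:*

1. *$K_T$ dominates $K_N$ in operator norm, and $\|K_T\|\le\|K_N\|^{T+2}$;*
2. *$K_T$ dominates $K_N$ in the efficiency ordering, and for every function $h$ of the subclusters,*
$$
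0\le v(h,K_T)-\operatorname{Var}h\le\frac1{2T}\{v(h,K_N)-\operatorname{Var}h\};
$$
3. *after a single preprocessing step of $O(n\log n)$ operations, an iteration of $K_T$ started from $\pi$ can be simulated exactly in $O\{n+H^{10}(1+T/n)\}$ expected operations.*

*Moreover, the skeleton process has spectral gap at least $n(1-\|K_N\|)/5$. From stationarity it can be run for time $t$ in $O\{H^{10}(1+t)\}$ expected operations.*

Since $K_T$ is an irreducible chain on a finite set, the bound in part 3 also holds almost surely for the long-run average cost per iteration, from any starting partition.

4.1. *Two comparison inequalities.* The first lemma says that the parameter moves explore each distribution of $X$ given $C$, although they do not know $C$. Its proof uses the superadditivity of Metropolis Dirichlet forms over a mixture, which is due to Lee and Santana-Gijzen and is recorded in Qin (2026), Proposition 8.

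LEMMA 1. *For every square-integrable $g$, $\ \mathcal E_2(g)\ge\frac s2\,\mathrm E\operatorname{Var}\{g(X)\mid C\}$.*

PROOF. Fix the small subclusters and the heads. As a function of the continuous coordinates, the density of $X$ is $p=\sum_C\pi(C)p_C$. The sum is over the compatible partitions, and $p_C$ is the product density given by (4). The moves in one coordinate contribute to $\mathcal E_2(g)$ the integral of

$$
\tfrac{7s}2\,\lambda(\Delta)\min\{p(x),p(x')\}\{g(x)-g(x')\}^2,
$$

where $x'$ is $x$ with that coordinate increased by $\Delta$. Also

$$
\min\{p(x),p(x')\}\ge\sum_C\pi(C)\min\{p_C(x),p_C(x')\}.
$$

By Appendix A.1, the term belonging to $C$ is at least $\pi(C)s/2$ times the mean, under $p_C$, of the variance of $g$ in that coordinate with the others held fixed. For a product density these mean variances add up to at least $\operatorname{Var}(g\mid C)$, by the Efron–Stein inequality. Summing over $C$ gives the result. $\square$

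The second lemma shows that a unit of time in the skeleton process matches order $n$ updates of $K_N$. The parameter of a large subcluster $S$ carries information of order $R^2/|S|$ about the membership of each of its elements. The total over $S$ does not grow with $|S|$, and the parameter moves make up for it.

LEMMA 2. *If $g$ is square integrable and $h=Jg$, then $\ n\langle h,(I-K_N)h\rangle\le4\,\mathcal E(g)$.*

PROOF. Fix $i$. The function $g_i$ in (9) depends on $C_{-i}$ and on the parameters of its large blocks. Integrate these parameters independently, using $\nu_{S'}$ for each large block $S'$ of $C_{-i}$. The result $\tilde h_i$ is a function of $C_{-i}$ alone.

Now condition on $C$, and let $S$ be the subcluster containing $i$. If $|S|\le s$, every large block of $C_{-i}$ is a block of $C$. Then $\tilde h_i=\mathrm E(g_i\mid C)$, and

$$
(h-\tilde h_i)^2\le\mathrm E\{(g-g_i)^2\mid C\}.
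$$

If $|S|>s$, put $\ell=(d\nu_{S\setminus\{i\}}/d\nu_S)(\xi_S)$. Then $\tilde h_i=\mathrm E(\ell g_i\mid C)$, so

$$
h-\tilde h_i=\mathrm E\{\ell(g-g_i)\mid C\}+\mathrm E\{(1-\ell)g\mid C\}.
$$

We have $\mathrm E(\ell\mid C)=1$, and Appendix A.2 gives $\operatorname{Var}(\ell\mid C)\le s/|S|<1$. Put $V_S=\operatorname{Var}\{\mathrm E(g\mid C,\xi_S)\mid C\}$. Since $\ell$ depends only on $\xi_S$, the Cauchy–Schwarz inequality yields

$$
(h-\tilde h_i)^2\le4\,\mathrm E\{(g-g_i)^2\mid C\}+\frac{2s}{|S|}V_S.
$$

Given $C$ the $\xi_S$ are independent. The centered variables $\mathrm E(g\mid C,\xi_S)-h$ are therefore projections of $g-h$ on mutually orthogonal subspaces, and $\sum_SV_S\le\operatorname{Var}(g\mid C)$. Finally, $P_ih$ is the best approximation to $h$ by a function of $C_{-i}$. Summing over $i$, we obtain

$$
n\langle h,(I-K_N)h\rangle=\sum_i\mathrm E(h-P_ih)^2\le\sum_i\mathrm E(h-\tilde h_i)^2\le4\,\mathcal E_1(g)+2s\,\mathrm E\operatorname{Var}(g\mid C).
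$$

By Lemma 1 the last term is at most $4\,\mathcal E_2(g)$. $\square$

4.2. *Operator norm and efficiency.* We can now prove every assertion of Theorem 1 except those about cost.

PROOF OF PARTS 1 AND 2. By the two lemmas, together with $s\ge16$ and $n\gamma\le2$,

$$
\operatorname{Var}g=\operatorname{Var}(Jg)+\mathrm E\operatorname{Var}(g\mid C)\le\Bigl(\frac4{n\gamma}+\frac2s\Bigr)\mathcal E(g)\le\frac{17}{4n\gamma}\,\mathcal E(g).
$$

The spectral gap of $\mathcal L$ is thus at least $4n\gamma/17\ge n\gamma/5$, and $\|e^{-t\mathcal L}\|\le e^{-32T\gamma/17}$. The inequality $e^{-32x/17}\le1-x$ holds at $x=0$ and at $x=2/3$, and hence between them by convexity. As $\gamma\le2/3$, it follows that $\|e^{-t\mathcal L}\|\le\|K_N\|^T$. Part 1 now follows from (11).

For part 2 we work with functions of mean zero. By Lemma 2,

$$
\begin{aligned}
\langle J^*h,\mathcal L^{-1}J^*h\rangle&=\sup_g\{2\langle h,Jg\rangle-\mathcal E(g)\}\\
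&\le\sup_{h'}\Bigl\{2\langle h,h'\rangle-\frac n4\langle h',(I-K_N)h'\rangle\Bigr\}=\frac4n\langle h,(I-K_N)^{-1}h\rangle.
\end{aligned}
$$

Put $U=K_NJ$, so that $\|U\|\le1$ and $K_T=Ue^{-t\mathcal L}U^*$. Summing a geometric series gives

$$
K_T(I-K_T)^{-1}=U(e^{t\mathcal L}-U^*U)^{-1}U^*.
$$

Since $e^{t\mathcal L}-U^*U\succeq e^{t\mathcal L}-I\succeq t\mathcal L$, and inversion reverses the order of positive definite operators,

$$
K_T(I-K_T)^{-1}\preceq\frac1t\,U\mathcal L^{-1}U^*\preceq\frac4{nt}\,K_N^2(I-K_N)^{-1}\preceq\frac1{2T}\,K_N(I-K_N)^{-1}.
\tag{12}
$$

Part 2 follows from (3). $\square$

**5. Generating the skeleton.** In this section we prove the cost bounds of Theorem 1. Most of the clocks can be ignored, because most reallocations leave the skeleton unchanged. The Metropolis decisions can be made from a table of power sums.

The preprocessing sorts the data and stores $\sum_{i\le j}y_i^r$ for $j\le n$ and $0\le r\le d$, where $d=\lceil2\log_2n\rceil$. For a skeleton $X$, put

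$$
B=\max\bigl(R,\max_j|\eta_j|\bigr),\qquad b=b(X)=1+k/H^2+B^2/H.
$$

Given $C$, each $\eta_j$ is normal with mean in $[-R,R]$ and variance at most one, so $\mathrm EB^6=O(H^3)$. Appendix B shows that $\mathrm Ek^3=O(H^6)$ for all data. Hence

$$
\mathrm Eb^3=O(1).
\tag{13}
$$

5.1. *Cells.* Divide $[-R,R]$ into $\lceil8RB\rceil$ intervals of equal length. This divides the sorted indices into runs, which we cut further at the visible indices. We call the resulting runs of hidden indices *cells*. There are $O(sk+RB)=O(bH^3)$ cells, and binary search finds them in $O(bH^4)$ operations.

Within a cell, the $y_i$ differ by at most $1/(4B)$ and the set $\{j:a_j<i\}$ is constant. Each weight in (8) is a multiple of a normal density with mean in $[-B,B]$ and variance at least one. Its logarithmic derivative on $[-R,R]$ is at most $2B$ in absolute value, so across a cell it varies by a factor of at most $e^{1/2}$. A ratio of two sums of such weights therefore varies by a factor less than 3. We write $i_0$ for the first index of a cell.

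5.2. *Reallocations.* Suppose that the clock of a hidden index $i$ rings. Its subcluster remains large when $i$ is removed, so the weights (8) are determined by $X$. The skeleton changes only if $i$ starts a new subcluster, joins a small one, or joins a large one with $a_j>i$. In the last case it displaces $a_j$ from the head. These are exactly the outcomes in which $i$ becomes visible, and we denote their total probability by $\varepsilon_i$.

We generate these outcomes by thinning [Lewis and Shedler (1979)]. In each cell, propose every index at rate $\bar\varepsilon=\min(1,3\varepsilon_{i_0})$. Accept a proposed $i$ with probability $\varepsilon_i/\bar\varepsilon$, and then choose among the stated outcomes in proportion to (8). The total rate of proposals is at most $9\sum_{i\text{ hidden}}\varepsilon_i$. All the cell rates can be computed in $O(b^2H^5)$ operations.

To bound the number of proposals, let $X$ be stationary and let $X'$ result from reallocating $i$, so that $X'$ is also stationary. If $i$ is hidden in $X$, no subcluster and no parameter is lost, and $b(X)\le b(X')$. Therefore

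$$
\mathrm E\Bigl(b^2\sum_{i\text{ hidden}}\varepsilon_i\Bigr)\le\sum_{i=1}^n\mathrm E\bigl[b(X')^2\,1\{i\text{ is visible in }X'\}\bigr]\le\mathrm E(skb^2)=O(H^3).
\tag{14}
$$

The clocks of the visible indices have total rate at most $sk$, and we simulate all of them. If $i$ lies in a small subcluster, $X$ contains everything needed for the move. If $i\in A_j$, we also need the first hidden index attached to $A_j$. When there is one, it replaces $i$ in the head. When there is none, $A_j\setminus\{i\}$ becomes a small subcluster and $\xi_j$ is discarded. In either case (8) then determines the law of the new skeleton.

By (6), the required index is the first success in independent trials with probabilities $p_{i'j}$. Visit the cells beyond $a_j$ in order. In each, mark indices independently with probability $\bar p=\min(1,3p_{i_0j})$, using geometric variables to skip to the next mark. Accept a marked $i'$ with probability $p_{i'j}/\bar p\ge1/9$, and stop at the first acceptance. On average at most nine marks are examined. Each cell and each mark takes $O(k)$ operations, so the expected cost is $O(b^2H^5)$.

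5.3. *Parameter moves.* Proposals arrive at total rate $O(sk\log n)=O(bH^4)$. The only expensive part of the logarithm of (7) is $\sum_{i\text{ hidden}}\log D_i$. For $i$ in a cell,

$$
\log D_i=\log D_{i_0}-\tfrac12(y_i^2-y_{i_0}^2)+F(y_i-y_{i_0}),\qquad F(z)=\log\sum_jp_{i_0j}e^{z\eta_j}.
$$

For complex $|z|\le1/(2B)$, the last sum is within $e^{1/2}-1<0.65$ of one. Thus $F$ is analytic there and $|F|\le2$. By Cauchy's estimate, its Taylor polynomial of degree $d$ has error at most $2^{1-d}\le2/n^2$ on $|z|\le1/(4B)$.

The coefficients of this polynomial follow from the moments $\sum_jp_{i_0j}\eta_j^r$ by the recursion for cumulants, in $O(kd+d^2)$ operations. The sums of $(y_i-y_{i_0})^r$ over the cell, for $r\le d$, follow from the table and the binomial theorem in $O(d^2)$ operations. Adding over cells, we obtain $\sum\log D_i$ to within $2/n$ in $O(b^2H^6)$ operations. The same holds at the proposed skeleton, using its own cells, because a proposal increases $B$ by at most 2.

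We thus know the log acceptance ratio to within $4/n$, and can apply the squeeze method [Devroye (1986)]. Draw the uniform variable for the Metropolis test. If its logarithm is farther than $4/n$ from the approximation, the correct decision is known. Otherwise compute the ratio directly, in $O(nk)$ operations. The second case has probability at most $8/n$, because the logarithm of a uniform variable has density at most one. The decision is therefore exact, and its expected cost is $O(b^2H^6)$.

5.4. *Total cost.* Call an *event* a proposal of a hidden index, a ring of a visible clock, or a parameter proposal. Charge to each event the construction of the cells and rates for the state in which it occurs. Given that state, an event has expected cost $O(b^2H^6)$. By (13) and (14), the stationary expected cost per unit time is of order

$$
H^6\,\mathrm E\Bigl\{b^2\Bigl(bH^4+\sum_{i\text{ hidden}}\varepsilon_i\Bigr)\Bigr\}=O(H^{10}).
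$$

One further construction is needed for the final state. A run of length $t$ therefore costs $O\{H^{10}(1+t)\}$.

Step 1 of Section 3.3 takes $O(n)$ operations, as does the last update by $K_N$. To draw the hidden allocations in step 3, build for each cell an alias table [Walker (1977)] for $(p_{i_0j})_j$, at a total cost of $O(b^2H^5)$. For each $i$ in the cell, propose $j$ from the table and accept it with probability

$$
\exp\{(y_i-y_{i_0})\eta_j-1/4\}\in[e^{-1/2},1],
$$

repeating until acceptance. This produces (6) in $O(1)$ expected operations per index. Since $t=8T/n$, the proof of Theorem 1 is complete. $\square$

**6. Assessing the improvement.**

6.1. *The multinomial/Dirichlet kernel.* We take $K$ to be the data augmentation kernel that appears in the proof of Theorem 1 of Kyung, Gill and Casella (2010). Give the subclusters distinct labels in $\{1,\dots,n\}$ by any prescribed rule, possibly random, and let $n_j\ge0$ be the number of observations with label $j$. Draw

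$$
\mathbf q\sim\operatorname{Dirichlet}(n_1+1,\dots,n_n+1),
$$

and then draw a new partition from its conditional distribution given $\mathbf q$. The following result is proved in Appendix C.

PROPOSITION 1. *Let $\tau=0$, so that $\pi$ is the prior, and fix $m>0$. Then*

$$
1-\|K_N\|=\frac{2(1+m)}{n(n-1+m)},\qquad1-\|K\|=O(1/n).
$$

*Moreover, for every $n\ge3$ there is a function $h$ with $v(h,K)>v(h,K_N)$.*

Thus $K$ needs at least order $n$ iterations to relax, and each of them draws $n$ weights. In the same setting Theorem 1 gives $\|K_T\|\le e^{-2}$ for $T=n^2$, at a cost of $O(n\log^{10}n)$. The last assertion shows that the efficiency statement of the earlier theorem does not hold for $K$, so a change of kernel is necessary to obtain it.

6.2. *Systematic scans.* The Pólya urn sampler is often run in sweeps. The gain persists against this version, with $T/n$ in place of $T$. See Kwon (2026) for related comparisons between scans.

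COROLLARY 1. *In the setting of Theorem 1, let $W$ be the product of $P_1,\dots,P_n$ in any fixed order. Then*

$$
\|K_T\|\le\exp\Bigl\{-\frac T{2n}(1-\|W\|)\Bigr\},\qquad v(h,K_T)\le\operatorname{Var}h+\frac nT\,v(h,W).
$$

PROOF. Renumber so that $W=P_1\cdots P_n$. A function whose norm is preserved by $W$ is fixed by every $P_i$, so $\|W\|<1$. For $h$ of mean zero put $g=(I-W)^{-1}h$ and $d_i=(I-P_i)P_{i+1}\cdots P_ng$. Then $\sum_id_i=h$, and

$$
v(h,W)=2\langle h,g\rangle-\|h\|^2=\|g\|^2-\|Wg\|^2=\sum_i\|d_i\|^2.
$$

With $u=(I-K_N)^{-1}h$, the Cauchy–Schwarz inequality gives

$$
\langle h,u\rangle^2=\Bigl\{\sum_i\langle d_i,(I-P_i)u\rangle\Bigr\}^2\le v(h,W)\,n\langle h,u\rangle.
$$

Hence $\langle h,(I-K_N)^{-1}h\rangle\le n\,v(h,W)$, and the variance bound follows from (3) and (12). Taking $h$ to be a unit eigenfunction of $K_N$ with eigenvalue $1-\gamma$ gives $1/\gamma\le2n/(1-\|W\|)$. The norm bound follows because $\|K_T\|\le e^{-T\gamma}$. $\square$

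6.3. *The model parameters.* Let $\theta$ collect $\beta,\sigma,\tau$ and $m$, and suppose that the joint posterior is proper. In the probit model, let $\theta$ also contain the latent normal responses, so that $C$ given $\theta$ again has the form (2). For a family of kernels $Q^\theta$, let $\overline Q$ be the chain on partitions that draws $\theta$ given $C$ and then applies $Q^\theta$.

COROLLARY 2. *We have $0\preceq\overline{K_T}\preceq\overline{K_N}$, so $\overline{K_T}$ dominates $\overline{K_N}$ in operator norm and efficiency. Its spectral gap is at least $2/3$ of that of the chain that makes $T$ Pólya urn updates after each draw of $\theta$.*

PROOF. For fixed $\theta$ we have $0\preceq K_T\preceq K_N$. Also (12) gives $(I-K_T)^{-1}\preceq I+\{2T(I-K_N)\}^{-1}$. For $0\le x\le1$,

$$
\frac{2Tx}{1+2Tx}\ge\frac23\min(1,Tx)\ge\frac23\{1-(1-x)^T\}.
$$

Thus $I-K_T\succeq\frac23(I-K_N^T)$, an inequality that also holds on constants. Now $\langle h,\overline Qh\rangle$ is the posterior mean over $\theta$ of $\langle h,Q^\theta h\rangle_{\pi(\cdot\mid\theta)}$, so all these inequalities pass to the averaged kernels. $\square$

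Here the preprocessing must be repeated after each draw of $\theta$, and the cost bound applies conditionally on $\theta$.

**7. Discussion.** The Pólya urn sampler spends nearly all of its updates on observations that matter only through their contribution to the size and mean of a large subcluster. The skeleton process replaces those updates by a few moves of a weight and a location. It retains the updates that create, change or remove small subclusters. Lemma 2 shows that this loses only a constant factor, for any data.

Theorem 1 is a comparison, and it does not assert that either chain mixes rapidly for all data. Its cost bound concerns the stationary or long-run cost, and an initial stretch from a poor starting partition can be more expensive. The bound assumes exact real arithmetic and is useful only when $H^{10}$ is small relative to $n$. We have not tried to optimize the exponent, and we make no claim about running times at moderate sample sizes. Finally, Corollary 2 accelerates the subcluster step but does not remove the dependence between the subclusters and $\theta$.

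## APPENDIX A: THE SUBCLUSTER PARAMETERS

**A.1. A Poincaré inequality for the Metropolis moves.** Let $p=e^{-V}$ be a probability density on an open interval, with $V''\ge1$ and mode $x_0$. Suppose that the interval contains $[x_0-1,x_0+1]$ and that $V''\le13/4$ there. We claim that

$$
\operatorname{Var}_pg\le7\iint_{|x-x'|\le2}\min\{p(x),p(x')\}\{g(x)-g(x')\}^2\,dx\,dx'.
\tag{15}
$$

By translation and truncation we may take $x_0=0$ and $g$ bounded. Extend $p$ and $g$ by zero. Let $I_j=[j,j+1)$, let $\bar g_j$ be the Lebesgue average of $g$ on $I_j$, and let $\Lambda_j$ be the integral in (15) restricted to $I_j\times I_{j-1}$. The sum of the $\Lambda_j$ is at most half of that integral.

For $j\ge1$, monotonicity of $p$ and Jensen's inequality give

$$
\int_{I_j}(g-\bar g_{j-1})^2p\le\Lambda_j,\qquad p(j+1)(\bar g_j-\bar g_{j-1})^2\le\Lambda_j.
$$

Since $V'(x)\ge x$ for $x\ge0$, we have $p(j)\le e^{-2(j-l-1)}p(l+1)$ for $1\le l<j$. Telescoping therefore yields

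$$
\Bigl\{\int_{I_j}(g-\bar g_0)^2p\Bigr\}^{1/2}\le\Lambda_j^{1/2}+\sum_{l=1}^{j-1}e^{-(j-l-1)}\Lambda_l^{1/2}.
$$

As $\{1+(1-e^{-1})^{-1}\}^2<7$, Young's convolution inequality gives $\int_1^\infty(g-\bar g_0)^2p\le7\sum_{j\ge1}\Lambda_j$. In the same way, $\int_{-\infty}^{-1}(g-\bar g_{-1})^2p\le7\sum_{j\le-1}\Lambda_j$.

On $[-1,1]$ we have $p(0)\le e^{13/8}p\le7p$, so

$$
p(0)\Bigl\{\int_{I_0}(g-\bar g_0)^2+\int_{I_{-1}}(g-\bar g_{-1})^2+(\bar g_0-\bar g_{-1})^2\Bigr\}\le7\Lambda_0.
$$

Let $\bar g$ equal $\bar g_0$ on $[0,\infty)$ and $\bar g_{-1}$ elsewhere. Its variance is at most $(\bar g_0-\bar g_{-1})^2/4$, and $p(0)\ge(2\pi)^{-1/2}>1/4$. Hence

$$
\operatorname{Var}_pg\le2\int(g-\bar g)^2p+2\operatorname{Var}_p\bar g\le14\sum_j\Lambda_j,
$$

which proves (15).

Now let $S$ be large, with $N=|S|$. Under $\nu_S$, the coordinate $\omega$ has density proportional to $\omega^{2N-1}e^{-\omega^2/2}$. Its mode is $x_0=\sqrt{2N-1}\ge3$, and $V''=1+x_0^2/\omega^2$, so (15) applies. The coordinate $\eta$ is normal with standard deviation $\varsigma=(N+\kappa)^{-1/2}$. After rescaling, (15) holds for it with the weight $\varsigma^{-1}1\{|x-x'|\le2\varsigma\}$ in place of $1\{|x-x'|\le2\}$. By (10), this weight is at most $\lambda_\eta(x-x')$. For either coordinate, then,

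$$
\frac{7s}2\iint\lambda(x-x')\min\{p(x),p(x')\}\{g(x)-g(x')\}^2\,dx\,dx'\ge\frac s2\operatorname{Var}_pg,
$$

as required in Lemma 1.

**A.2. Deleting an observation.** Let $i\in S$ with $N=|S|>s$, and put $c=N+\kappa$ and $\mu'=\mu_{S\setminus\{i\}}$. Then $\mu_S-\mu'=(y_i-\mu')/c$. Evaluating one gamma integral and one normal integral gives

$$
\int\Bigl(\frac{d\nu_{S\setminus\{i\}}}{d\nu_S}\Bigr)^2d\nu_S=\frac{N-1}{N-2}\cdot\frac{c-1}{\sqrt{c(c-2)}}\exp\Bigl\{\frac{(c-1)(y_i-\mu')^2}{c(c-2)}\Bigr\},
$$

where only the first factor is present if $\tau=0$. Each of the first two factors is at most $e^{1/(N-2)}$, and $|y_i-\mu'|\le2R$. The integral is therefore at most $e^x$, with $x=(4R^2+2)/(N-2)\le1/2$. Since $N\ge17$,

$$
e^x-1\le1.3x\le(8R^2+4)/N\le s/N.
$$

## APPENDIX B: THE NUMBER OF SUBCLUSTERS

We show that $\mathrm Ek^3=O(H^6)$ under (2). If $\tau=0$, then $k$ is a sum of independent Bernoulli variables with means $m/(m+i-1)$, and the claim is immediate. Suppose that $\tau>0$.

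We use the stick-breaking representation of Sethuraman (1994). Under the prior, $G=\sum_lw_l\delta_{\eta_l}$, where the $\eta_l$ are i.i.d. from $\phi_0$ and $w_l=V_l\prod_{j<l}(1-V_j)$, with $V_l$ i.i.d. $\operatorname{Beta}(1,m)$ and independent of the atoms. Put $L(G)=\prod_i\int f(y_i\mid\eta)\,G(d\eta)$.

**B.1. The posterior density of $G$.** We first prove that

$$
\sup_GL(G)\le e^{O(H^2)}\int L(G)\,\mathcal{DP}(dG).
\tag{16}
$$

The argument uses moment matching, as in Ghosal and van der Vaart (2001). Fix a distribution $G_0$. Projecting it onto $[-R,R]$ cannot decrease $L$, so we assume that it is supported there. Let $r=\lceil8H\rceil$. By Carathéodory's theorem there is a distribution $G_1=\sum_{l=1}^{r+1}\alpha_l\delta_{\zeta_l}$ on $[-R,R]$ that has the same integrals as $G_0$ of $\eta^je^{-\eta^2/2}$ for $0\le j<r$.

Write $f(y\mid\eta)=f(y\mid0)e^{-\eta^2/2}e^{y\eta}$. For $|x|\le R^2$, the Taylor polynomial of $e^x$ of degree $r-1$ has relative error at most $e^{R^2}(eR^2/r)^r\le e^{R^2-r}\le n^{-8}$. It follows that $L(G_1)\ge L(G_0)/2$.

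Consider the event that $|\eta_l-\zeta_l|\le1/(nR)$ and $w_l\ge(1-1/n)\alpha_l$ for all $l\le r+1$. On this event $f(y_i\mid\eta_l)\ge e^{-3/n}f(y_i\mid\zeta_l)$, so $L(G)\ge e^{-3}(1-1/n)^nL(G_1)$. Each condition on an atom has prior probability at least $e^{-O(H)}$.

The density of $(w_1,\dots,w_{r+1})$ is at least $m^{r+1}(1-\sum_{l\le r+1}w_l)^{m-1}$. Substituting $w_l=(1-1/n)\alpha_l+w_l'/n$ shows that the conditions on the weights have probability at least

$$
m^{r+1}n^{-(r+m)}\,\Gamma(m)/\Gamma(r+1+m)\ge e^{-O(H^2)}.
$$

The event thus has probability at least $e^{-O(H^2)}$, which proves (16). Consequently the posterior law of $G$ has density at most $e^{O(H^2)}$ with respect to its prior law.

**B.2. The tail of $k$.** Put $\epsilon=1/\{2n(n+m)\}$. Given the random effects, the mass that $G$ assigns to the value shared by a subcluster $S$ is $\operatorname{Beta}(|S|,n+m-|S|)$ [Ferguson (1973)]. This is stochastically at least as large as $\operatorname{Beta}(1,n+m-1)$, so it is below $\epsilon$ with probability at most $(n+m)\epsilon$. With conditional probability at least $1/2$, therefore, $G$ has at least $k$ atoms of mass $\epsilon$ or more.

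If $G$ has more than $j$ such atoms, then $\prod_{l\le j}(1-V_l)\ge\epsilon$. By Markov's inequality this has prior probability at most $\epsilon^{-1}\{m/(m+1)\}^j$. Combining these bounds with (16),

$$
\pi(k>j)\le e^{O(H^2)}\Bigl(\frac m{m+1}\Bigr)^j,
$$

and hence $\mathrm Ek^3=O(H^6)$.

## APPENDIX C: PROOF OF PROPOSITION 1

**C.1. The Pólya urn sampler.** Put $\gamma_0=2(1+m)/\{n(n-1+m)\}$. The corresponding chain on block sizes was diagonalized by Fulman (2009), and we give a direct argument for partitions of a set.

Under the prior, an update of $i$ makes it a singleton with probability $m/(n-1+m)$. Otherwise it joins the block of a uniformly chosen $l\ne i$. Run two chains with the same choices, and let $I_{ij}$ indicate that $i$ and $j$ share a block. With probability $\gamma_0$, the choices alone determine the new $I_{ij}$. In every other case it equals the old indicator of some pair, the same pair in both chains. After $r$ steps the chains thus differ with probability at most $\binom n2(1-\gamma_0)^r$, which gives $\|K_N\|\le1-\gamma_0$. For $h=\sum_{i<j}I_{ij}$, the same description gives

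$$
K_Nh=(1-\gamma_0)h+\frac{n-1}{n-1+m},
$$

so equality holds.

**C.2. The norm of $K$.** Let $\mathbf z=(n_1,\dots,n_n)/n$ and $h=|\mathbf z|^2$. Given $\mathbf z$, the vector $2\mathbf q$ has mean $\mathbf z+\mathbf 1/n$ and total variance at most $2/n$. Hence $\mathrm E|2\mathbf q-\mathbf z|^2\le3/n$. Since $|h-|2\mathbf q|^2|\le3|2\mathbf q-\mathbf z|$,

$$
\langle h,(I-K)h\rangle=\mathrm E\operatorname{Var}(h\mid\mathbf q)\le\mathrm E(h-|2\mathbf q|^2)^2\le27/n.
$$

On the other hand, $h=n^{-2}\sum_{i,j}I_{ij}$, with $I_{ii}=1$. By exchangeability and the urn scheme,

$$
\operatorname{Var}h\to\operatorname{Cov}(I_{12},I_{34})=\frac{2m}{(m+1)^2(m+2)(m+3)}>0.
$$

Thus $1-\|K\|=O(1/n)$.

**C.3. The efficiency ordering.** Let $h(C)=(-1)^{k-1}(k-1)!/\pi(C)$. A partition $C_{-i}$ with $j$ blocks has $j$ extensions with $j$ blocks and one with $j+1$ blocks. Since

$$
j\,(-1)^{j-1}(j-1)!+(-1)^jj!=0,
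$$

we have $P_ih=0$ for every $i$. So $h$ has mean zero and $v(h,K_N)=\operatorname{Var}h$. The same is true for a systematic scan.

Let $p(\mathbf q\mid C)$ be the density of $\mathbf q$ given $C$. Then $\mathrm E(h\mid\mathbf q)$ is a positive multiple of

$$
\sum_C(-1)^{k-1}(k-1)!\,p(\mathbf q\mid C).
$$

This is a homogeneous polynomial of degree $n$ in $\mathbf q$. Its terms of the form $q_j^n$ come only from the partition with one block, so they do not cancel. The polynomial is therefore nonzero almost everywhere on the simplex, and $\langle h,Kh\rangle=\mathrm E\{\mathrm E(h\mid\mathbf q)^2\}>0$. As $K\succeq0$,

$$
v(h,K)\ge\operatorname{Var}h+2\langle h,Kh\rangle>v(h,K_N).\qquad\square
$$
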